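# A Short Proof of Horizon-Independent Minimax Optimality in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Malek and Bartlett (2018) study online linear regression against an adversary who picks the covariates, the labels and the number of rounds, subject to a covariate budget $\Sigma$ and a label budget $\gamma_0$. Their main theorem says that a forward recursion is minimax optimal, that its regret is $\gamma_0$, and that knowing the horizon would not help. We give a short, self-contained proof. A telescoping identity gives the upper bound, and a sign rule for the labels, played on collinear covariates, gives the lower bound.

The theorem as printed is false at short horizons, for very small budgets, and for rapidly decaying label bounds. We give counterexamples and prove the corrected statement. It holds for every dimension, every $\Sigma$ and every nondegenerate budget whenever the label bounds do not tend to zero. We also determine how fast the bounds may decay, assuming in dimension one that they are monotone.

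## 1 Introduction

In round $t$ of online linear regression, a learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t$, and then sees a label $y_t$. A strategy $\sigma$ determines each prediction from the data seen so far. Its regret after $T$ rounds is

$$R_T(\sigma,x_1^T,y_1^T)=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in\mathbb R^d}\sum_{t=1}^T(\theta^\top x_t-y_t)^2 .$$

Write $s_t=\sum_{i\le t}y_ix_i$ and $\Pi_t=\sum_{i\le t}x_ix_i^\top$. Malek and Bartlett [2018] analyze the strategy that predicts

$$m_t=x_t^\top P_t s_{t-1},\tag{MMS}$$

where $P_t$ is computed online from a matrix $\Sigma\succ0$ by the recursion in Section 2. Their adversary must play labels with $|y_t|\le B_t$ and an *admissible* covariate sequence, defined in Section 3. It may stop at any time.

With suprema over such covariates and labels, put

$$U_T=\sup_{x_1^T,y_1^T}R_T(\mathrm{MMS}),\qquad V_T=\inf_\sigma\sup_{x_1^T,y_1^T}R_T(\sigma),\qquad V=\inf_\sigma\sup_T\sup_{x_1^T,y_1^T}R_T(\sigma).$$

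Thus $V_T$ is the value for a learner who knows $T$, and $V$ is the value for one who does not. Clearly $V_T\le U_T$ and $\sup_TV_T\le V\le\sup_TU_T$.

**Definition 1.** *(MMS) is horizon-independent minimax optimal from round $n$ if $U_T=V_T$ for all $T\ge n$.*

The main theorem of Malek and Bartlett [2018, Theorem 3] asserts this with $n=1$, and with minimax regret $\gamma_0$, for all $\Sigma\succ0$, $B_t>0$ and $\gamma_0\ge0$.

**Our contributions** That statement cannot be proved as printed, for three reasons.

- It can happen that $U_2>V_2$, even with $B_t\equiv1$. The horizon must be long enough.
- If $\gamma_0<B_t^2$ for every $t$, then (MMS) is optimal, but the value is $0$.
- If $\sum_tB_t^2<\gamma_0$, then the value is below $\gamma_0$, and (MMS) need not be minimax.

The original argument relies on an admissible sequence that uses up both budgets, which its Lemma 5 is meant to supply under extra hypotheses. Our Theorem 1 gives the full conclusion at every horizon by which the label budget alone can be used up. It also constructs the required sequence.

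The proof has three elementary lemmas and uses no earlier result on regression games. It dispenses with the fixed-design minimax theorem, the early-stopping game and its backward induction, the update formulas for pseudo-inverses, the extension lemmas, and the case analysis over exhausted budgets.

**Outline** Section 2 computes the regret of (MMS) exactly. Section 3 proves the theorem and gives the counterexamples. Section 4 treats label bounds that tend to zero, and Appendix A treats a variant of one constraint. The main proof uses neither.

**Related Work** Takimoto and Warmuth [2000] solved the game with a constant covariate, and our scalar recursion generalizes theirs. Bartlett et al. [2015] solved the fixed-design game. Our potential $s_t^\top P_ts_t$ comes from their value function, the case $P_T=\Pi_T^\dagger$ of our Lemma 1 is theirs, and the identity in (5) is the scalar case of their Lemma 11. Telescoping such a potential is standard in the analysis of the forecaster of Vovk [2001] and Azoury and Warmuth [2001]. Lemma 2 is a form of the usual equalizer argument.

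The forward recursion and the constraints are due to Malek and Bartlett [2018]. So is the idea of spending the budget with rescaled collinear covariates and the intermediate value theorem, which appears in the proof of their Lemma 5. What we add is the choice of covariates proportional to $B_t$ with nonincreasing factors, which makes each constraint a one-line check. We know of no other proof or correction of their theorem.

Gaillard et al. [2019] asked what is possible with unconstrained covariates. Chen et al. [2026] showed that the minimax regret is then logarithmic in $T$ for $d=1$ and linear for $d\ge2$. Section 4 draws on their work.

## 2 The Regret of the Forward Algorithm

Set $P_0=\Sigma^{-1}$. Given $x_t$, let $h_t\ge0$ solve $h_t(1+h_t)=x_t^\top P_{t-1}x_t$, and set

$$P_t=P_{t-1}-\frac{P_{t-1}x_tx_t^\top P_{t-1}}{(1+h_t)^2}.\tag{1}$$

This is recursion (3) of Malek and Bartlett, in whose notation $b_t^2=h_t(1+h_t)$ and $a_t=h_t/(1+h_t)$. Multiplying (1) by $x_t$ gives the first identity below, and the other two follow from it:

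$$P_tx_t=\frac{P_{t-1}x_t}{1+h_t},\qquad x_t^\top P_tx_t=h_t,\qquad P_{t-1}=P_t+P_tx_tx_t^\top P_t.\tag{2}$$

Direct multiplication shows that $P_t^{-1}=P_{t-1}^{-1}+x_tx_t^\top/(1+h_t)$. Hence $0\prec P_t\preceq\Sigma^{-1}$ by induction, and the recursion is well defined.

Since $s_T$ lies in the range of $\Pi_T$, least squares gives

$$\sum_{t\le T}y_t^2-\min_\theta\sum_{t\le T}(\theta^\top x_t-y_t)^2=\max_\theta\,\bigl(2\theta^\top s_T-\theta^\top\Pi_T\theta\bigr)=s_T^\top\Pi_T^\dagger s_T,\tag{3}$$

where $\dagger$ denotes the pseudo-inverse. Define $D_t=s_t^\top(\Pi_t^\dagger-P_t)s_t$.

**Lemma 1.** *For all covariates and labels,*

$$R_T(\mathrm{MMS},x_1^T,y_1^T)=\sum_{t=1}^Ty_t^2h_t+D_T.$$

*Proof.* Expanding $s_t=s_{t-1}+y_tx_t$ and using (2),

$$s_t^\top P_ts_t=s_{t-1}^\top P_{t-1}s_{t-1}-m_t^2+2y_tm_t+y_t^2h_t.$$

Summing over $t$ gives

$$\sum_{t\le T}(m_t-y_t)^2-\sum_{t\le T}y_t^2=\sum_{t\le T}y_t^2h_t-s_T^\top P_Ts_T.$$

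Now add (3). ∎

## 3 The Minimax Conditions

The label budget left after round $t$ is $\gamma_t=\gamma_0-\sum_{i\le t}B_i^2h_i$. A sequence $x_1^T$ is *admissible* if, for every $t\le T$,

- **(A)** $P_t^{-1}\succeq\Pi_t$;
- **(B)** $\sum_{i<t}B_i\,|x_t^\top P_tx_i|\le B_t$;
- **(C)** $D_t\le\gamma_t$ for all labels with $|y_i|\le B_i$.

This is the class $\mathcal{ABC}(\Sigma,\gamma_0)$ of Malek and Bartlett. Conditions (A) and (C) are their (6) and (8), and (B) is the box constraint of their Section 2. Their Section 4 restates (B) without the weights $B_i$, apparently by a misprint. The two forms agree when $B_t\equiv1$, and Appendix A treats the unweighted one.

**Theorem 1.** *Let $d\ge1$, $\Sigma\succ0$, $\gamma_0\ge0$ and $B_1,B_2,\ldots>0$.*

1. *For every $T$, $U_T\le\gamma_0$. If $\gamma_0<B_t^2$ for all $t$, then $U_T=V_T=0$ for every $T$.*
2. *If some admissible $x_1^n$ has $\gamma_n=0$, then*
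$$U_T=V_T=V=\gamma_0\qquad\text{for all }T\ge n.$$
*So (MMS) is minimax with regret $\gamma_0$, and it is horizon-independent minimax optimal from round $n$. Even a learner told $T$ and all the covariates in advance cannot guarantee less.*
3. *Such a sequence exists whenever $\gamma_0\ge B_t^2$ for some $t$, and either $B_t\not\to0$ or $\sum_tB_t^2/t=\infty$.*

The upper bound is immediate from Lemma 1 and (C). For the lower bound we choose first the labels and then the covariates.

### 3.1 Choosing the Labels

**Lemma 2.** *Let $x_1^T$ satisfy (A) and (B). Against any strategy, even one that depends on $x_1^T$, some labels $y_t\in\{\pm B_t\}$ force regret at least $\gamma_0-\gamma_T$.*

*Proof.* Play $y_t=B_t$ if $\hat y_t\le m_t$, and $y_t=-B_t$ otherwise. By (B) we have $|m_t|\le B_t$, so $m_t$ lies between $\hat y_t$ and $y_t$. The strategy therefore loses at least as much as (MMS) in every round. By Lemma 1, its regret is at least

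$$\sum_{t\le T}B_t^2h_t+D_T=\gamma_0-\gamma_T+D_T.$$

Finally, taking $\theta=P_Ts_T$ in (3) and using (A) gives $D_T\ge0$. ∎

### 3.2 Choosing the Covariates

Put $W_t=\sum_{i\le t}B_i^2$ and $K_n=\sum_{t\le n}B_t^4/(\gamma_0+W_t)$.

**Lemma 3.** *If $B_1^2\le\gamma_0\le K_n$, then some admissible $x_1^n$ has $\gamma_n=0$.*

*Proof.* Given $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n\ge0$, let

$$u_t=\lambda_tB_t,\qquad \pi_t=\sum_{i\le t}u_i^2,\qquad M_t=\sum_{i\le t}B_iu_i.$$

Because the $\lambda_t$ are nonincreasing,

$$\lambda_tM_t\le\pi_t.\tag{4}$$

Starting from $p_n=1/\pi_n$, define

$$\eta_t=u_t^2p_t,\qquad p_{t-1}=p_t(1+\eta_t),\qquad g_t=\sum_{t<i\le n}B_i^2\eta_i.$$

Then $1/p_t-1/p_{t-1}=u_t^2/(1+\eta_t)$. Summing down from $n$ gives, for $1\le t\le n$,

$$0\le\frac1{p_t}-\pi_t=\sum_{t<i\le n}\frac{u_i^2\eta_i}{1+\eta_i}\le\lambda_t^2g_t.\tag{5}$$

In particular, $p_t\pi_t\le1$.

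*Matching the budget.* Take $\lambda_2=\dots=\lambda_n=\alpha\in[0,1]$. Then $g_0$ is continuous in $\alpha$. At $\alpha=0$ it equals $B_1^2\le\gamma_0$. At $\alpha=1$, (5) gives $1/p_t\le W_t+g_0$, so

$$g_0=\sum_{t\le n}B_t^4p_t\ge\sum_{t\le n}\frac{B_t^4}{g_0+W_t}.$$

Here $g_0<\gamma_0$ would imply $g_0\ge K_n\ge\gamma_0$, so $g_0\ge\gamma_0$. We may therefore fix $\alpha$ with $g_0=\gamma_0$.

*The sequence.* Choose $v\in\mathbb R^d$ with $v^\top\Sigma^{-1}v=p_0$, and let $x_t=u_tv$. If $v^\top P_{t-1}v=p_{t-1}$, then $x_t^\top P_{t-1}x_t=\eta_t(1+\eta_t)$. So $h_t=\eta_t$, and (1) gives $v^\top P_tv=p_{t-1}-u_t^2p_t^2=p_t$. By induction these identities hold for all $t$. Hence $\gamma_t=g_t$, and in particular $\gamma_n=0$.

*Condition (A).* Cauchy–Schwarz gives $vv^\top\preceq(v^\top P_tv)P_t^{-1}$, so $\Pi_t=\pi_tvv^\top\preceq p_t\pi_tP_t^{-1}\preceq P_t^{-1}$.

*Condition (B).* The left side is $u_tp_tM_{t-1}$. By (4), this is at most $B_tp_t\pi_t\le B_t$.

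*Condition (C).* We have $s_t=cv$ with $|c|\le M_t$, and $v^\top\Pi_t^\dagger v=1/\pi_t$. By (5) and (4),

$$D_t=\frac{c^2p_t}{\pi_t}\Bigl(\frac1{p_t}-\pi_t\Bigr)\le\frac{M_t^2}{\pi_t^2}\,\lambda_t^2\gamma_t\le\gamma_t.\qquad∎$$

*Proof of Theorem 1.* A round with $x_t=0$ changes none of $P_t,\Pi_t,s_t,\gamma_t$ and contributes nothing to (B). The adversary can therefore skip any set of rounds and can pad a sequence to any length.

(1) Lemma 1 and (C) give

$$R_T(\mathrm{MMS})\le(\gamma_0-\gamma_T)+\gamma_T=\gamma_0.$$

Suppose $x_t$ is the first nonzero term of an admissible sequence. The labels $(0,\dots,0,B_t)$ can be fitted exactly while (MMS) predicts $0$, so $B_t^2\le U_t\le\gamma_0$. Hence, if $\gamma_0<B_t^2$ for all $t$, only zero covariates are admissible. On these, (MMS) has regret $0$, and every strategy has nonnegative regret against zero labels.

(2) Pad $x_1^n$ to length $T$. Lemma 2 gives $V_T\ge\gamma_0$. Both $U_T$ and $V$ are at least $V_T$, and both are at most $\gamma_0$ by part (1).

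(3) Skip to a round with $B_t^2\le\gamma_0$. If $B_t\not\to0$, then from there on keep only an infinite set of rounds on which $B_t$ is bounded away from zero. In either case, after renumbering, $B_1^2\le\gamma_0$ and $H_n=\sum_{t\le n}B_t^2/t\to\infty$. By Cauchy–Schwarz and $\sum_{t\ge i}t^{-2}\le2/i$,

$$H_n^2\le K_n\sum_{t\le n}\frac{\gamma_0+W_t}{t^2}\le2K_n(\gamma_0+H_n).$$

So $K_n\to\infty$, and Lemma 3 applies for large $n$. ∎

The threshold is explicit. For $B_t\equiv1$ and $\gamma_0\ge1$ we have $K_n\ge\ln\bigl(1+n/(1+\gamma_0)\bigr)$, so any $n\ge(1+\gamma_0)(e^{\gamma_0}-1)$ suffices.

**The Necessity of the Corrections** Part (1) shows that a budget that is too small gives value $0$. One example accounts for the other two corrections. Take

$$d=2,\quad\Sigma=I,\quad\gamma_0=3,\quad B_1=B_2=1,\quad x_1=(\tfrac12,0),\quad x_2=(\tfrac12,\tfrac12).$$

Since $P_t\preceq I$, we have $h_1\le\frac14$ and $h_2\le\frac12$. By (2),

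$$c:=x_2^\top P_2x_1=\frac{x_2^\top x_1}{(1+h_1)(1+h_2)}\in\Bigl[\frac2{15},\frac14\Bigr].$$

So (B) holds, with or without weights. Condition (A) holds because $\Pi_t\preceq I\preceq P_t^{-1}$. Condition (C) holds because (3) gives $D_t\le W_t\le2<\gamma_t$ for $t\le2$.

The labels $(1,-1)$ can be fitted exactly, so

$$U_2\ge1+(1+c)^2>\tfrac94.$$

On the other hand, always predicting $0$ has regret at most $W_T$. This has two consequences.

- We have $V_2\le2<U_2$, whatever the later bounds are. So optimality from round $1$ fails even for $B_t\equiv1$.
- If $\sum_{t\ge3}B_t^2\le\frac14$, then $V\le\frac94<U_2$. So without a hypothesis on the $B_t$, the value need not be $\gamma_0$ and (MMS) need not be minimax.

## 4 Vanishing Label Bounds

Theorem 1 gives the value of the game for every budget when $B_t\not\to0$. We now ask how fast the bounds may decay.

**Theorem 2.** *Fix $\Sigma\succ0$ and suppose $B_t\to0$.*

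1. *For $d\ge2$, we have $V=\gamma_0$ for every $\gamma_0>0$ if and only if $\sum_tB_t^2=\infty$. In that case (MMS) is minimax and $U_T-V_T\to0$.*
2. *For $d=1$ and nonincreasing $B_t$, we have $V=\gamma_0$ for every $\gamma_0>0$ if and only if $\sum_tB_t^2/t=\infty$.*

*Proof.* (1) Predicting $0$ shows that $V\le\sum_tB_t^2$, which gives necessity. For sufficiency we show that the linear growth of regret found by Chen et al. [2026] can be realized within the constraints.

Fix $0<\varepsilon<\gamma_0$. Since $B_t\to0$ and $\sum_tB_t^2=\infty$, some finite set of rounds, renumbered $1,\dots,n$, has $\gamma_0-\varepsilon<W_n<\gamma_0$. In all other rounds play a zero covariate and a zero label, which cannot lower the regret.

Let $L>1$, $\delta>0$ and $\theta_0=0$. In round $t$, play $x_t\perp\theta_{t-1}$ with $\|x_t\|=\delta L^t$, then play $y_t=\pm B_t$ with $y_t\hat y_t\le0$. Set $\theta_t=\theta_{t-1}+y_tx_t/\|x_t\|^2$. The learner loses at least $W_n$. Since $\theta_t^\top x_t=y_t$,

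$$|\theta_n^\top x_t-y_t|\le\sum_{t<i\le n}B_iL^{t-i}\le\frac{\sqrt{\gamma_0}}{L-1}.$$

The regret is thus at least $W_n-n\gamma_0/(L-1)^2$. Fix $L$ so that this exceeds $\gamma_0-\varepsilon$.

As $\delta\to0$, the matrices $\Pi_t$ and the numbers $x_t^\top P_tx_i$ tend to zero uniformly over all plays, because $0\prec P_t\preceq\Sigma^{-1}$. For small $\delta$, therefore, (A) and (B) hold, and $D_t\le W_n<\gamma_t$ gives (C). So $V_T\ge\gamma_0-\varepsilon$ for all large $T$. Together with $U_T\le\gamma_0$, this proves the claim.

(2) Sufficiency is Theorem 1. For necessity we use the following result of Chen et al. [2026, Section 3.1]. There is an absolute constant $C$ such that, for $d=1$, $m>0$ and $T\ge2$, some strategy has regret at most $Cm^2\ln T$ on every length-$T$ sequence with $|y_t|\le m$, whatever the covariates. Padding with zeros shows that the same bound holds at all earlier times.

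Let $N_k=2^{2^k}$. Predict $0$ in the first four rounds, and restart their strategy with $m=B_{N_k}$ on each block $N_k<t\le N_{k+1}$, $k\ge1$. The total regret is at most the sum of the regrets on the blocks. Also,

$$\ln N_{k+1}=4\ln\frac{N_k}{N_{k-1}}\le4\sum_{N_{k-1}\le t<N_k}\frac1t.$$

Since $B_t$ is nonincreasing,

$$V\le W_4+C\sum_{k\ge1}B_{N_k}^2\ln N_{k+1}\le W_4+4C\sum_t\frac{B_t^2}{t}.$$

If the series converges, then $V<\gamma_0$ for large $\gamma_0$. ∎

## 5 Conclusion

Each constraint has a single role. Condition (C) caps the regret of (MMS) at $\gamma_0$. Condition (B) lets the adversary make any learner do at least as badly as (MMS). Condition (A) makes the remainder $D_T$ nonnegative. One sequence that spends the label budget then determines the value of the game.

We have not computed $V_T$ at horizons too short to spend the budget. Nor have we classified individual budgets when the bounds decay faster than Theorems 1 and 2 allow. The printed theorem can fail in both regimes.

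## A The Unweighted Box Constraint

Suppose that (B) is replaced in the definition of admissibility by

- **(B′)** $\sum_{i<t}|x_t^\top P_tx_i|\le B_t$.

Part (1) of Theorem 1 uses only (C), so it is unchanged, as are the counterexamples. The main conclusion also survives.

**Lemma 4.** *Suppose $B_t\not\to0$ and $\gamma_0\ge B_t^2$ for some $t$. Then under (B′) too, $U_T=V_T=V=\gamma_0$ for all large $T$.*

*Proof.* By Lemma 2, it suffices to find a sequence with $\gamma_n=0$ that satisfies (A), (B), (B′) and (C). After skipping rounds, we may assume that $B_1^2\le\gamma_0$ and that $B_t\ge b$ for all $t$, where $0<b\le1$. As before $K_n\to\infty$, so we can fix $n$ with $b^2K_n\ge\gamma_0$.

Repeat the proof of Lemma 3 with $\lambda_1=1$ and

$$\lambda_t=\alpha\,\frac{\pi_{t-1}}{M_{t-1}}\quad(t\ge2),\qquad\alpha\in[0,b].$$

The ratio $\pi_t/M_t$ equals $1$ at $t=1$. For $t\ge2$ it is a weighted average of $\pi_{t-1}/M_{t-1}$ and $\lambda_t$. It is therefore nonincreasing, and so is $\lambda_t$.

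Again $g_0$ is continuous in $\alpha$ and equals $B_1^2$ at $\alpha=0$. At $\alpha=b$, the Cauchy–Schwarz inequality $M_{t-1}^2\le W_{t-1}\pi_{t-1}$ gives $\pi_{t-1}\le\lambda_t^2W_{t-1}/b^2$. Then (5) yields

$$\eta_t\ge\frac{b^2B_t^2}{g_0+W_t},$$

so $g_0<\gamma_0$ would imply $g_0\ge b^2K_n\ge\gamma_0$. Hence some $\alpha\in[0,b]$ gives $g_0=\gamma_0$. Conditions (A), (B), (C) and $\gamma_n=0$ follow as in Lemma 3.

Finally, the left side of (B) is now $\alpha B_tp_t\pi_{t-1}\le bB_t$. Since every $B_i\ge b$, this implies (B′). ∎
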